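# Coresets for Relational Data under Insertions and Deletions

Claude

*Autonomous unpublished manuscript*

## Abstract

A coreset is a small weighted set on which a model can be trained in place of the full data. When the data is the join of several tables, one inserted or deleted row can change exponentially many data points. We give a data structure that maintains coresets of any acyclic join under such updates. It covers $k$-means, $k$-median and $\ell_z$ regression, as well as logistic regression and SVM on data of bounded $\mu$-complexity. On request, it returns a few reweighted rows from each table whose join preserves the loss of every model within $1\pm\epsilon$.

Under insertions alone or deletions alone, the amortized update time is polylogarithmic in the database size and polynomial in the other parameters, including the number of tables and the dimension. If insertions are arbitrary and each deletion picks every row with at most $\phi$ times the uniform probability, the time grows by a factor $\phi$. Under the OMv conjecture, this factor is essentially optimal for every non-hierarchical join, for $\phi$ up to the square root of the database size. For hierarchical joins, the updates need no restriction.

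## 1 Introduction

Training on a large data set is cheaper if the data is compressed first. A **coreset** is a small weighted subset on which every model has nearly the same loss as on the full set. Importance sampling gives small coresets for many clustering and regression problems [1, 2].

Training data is often **relational**. It is stored in $s$ tables with $N$ rows in total, and the **design matrix** is their join, whose size can be exponential in $s$. Chen, Yang, Huang and Ding [3] showed how to build a coreset of an acyclic join without materializing it, by merging small summaries along an aggregation tree.

**A database, however, does not stay fixed.** Rebuilding the coreset after each change takes at least linear time. Dynamic coresets for explicit point sets [4] pay for every changed point, and one row can take part in most of the join.

The difficulty is already visible for three tables $T_1(a,a')$, $T_2(a,b)$, $T_3(b,b')$. Assume the online matrix-vector (OMv) conjecture [5]. Then maintaining the exact size of their join takes $N^{1/2-o(1)}$ time per update, even with insertions only (Remark 3). If arbitrary deletions are allowed too, the same is true of deciding whether the join is empty [6]. Maintaining a uniform sample is not enough either, since a single remote tuple can dominate the $k$-means cost.

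### 1.1 Our Contributions

We study empirical risk minimization over the join $P$. Each model defines a loss function $f\ge0$, and we want to preserve $\sum_{p\in P}f(p)$ within $1\pm\epsilon$ for all models at once.

The earlier relational coresets are static. Curtin et al. [7] and Moseley et al. [8] obtain constant factors for $k$-means. Chen et al. [3] handle general continuous losses, with an additive error and a size exponential in the doubling dimension. Esmailpour and Sintos [9, 10] obtain relative error for clustering when the query and the dimension are fixed.

The closest dynamic result is by Dai, Hu and Yi [11]. They maintain a uniform sample of a fixed acyclic join under insertions, by propagating a count only when it doubles. A related index supports sampling probabilities composed from per-row weights [12]. The probabilities needed for a coreset are not of this form, because they depend on the geometry of the whole join.

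We give one data structure that is correct on every update sequence, even against an adaptive adversary. In the table below, "poly" is a polynomial in $s$, the dimension $d$, the number $k$ of centers (if any), the bit length $B$ of the features, and the logarithm of the number of updates.

| Join | Updates | Amortized update time |
|---|---|---|
| acyclic | insertions, possibly followed by deletions | poly |
| acyclic | arbitrary insertions mixed with $\phi$-smooth deletions | $\phi\cdot$poly in expectation |
| hierarchical | arbitrary | poly |
| not hierarchical | $\phi$-smooth, with $\phi=N^\alpha$ and $0<\alpha\le 1/2$ | not $O(\phi^{1-c})$ for any $c>0$, under OMv |

The accuracy $\epsilon$ is chosen at query time and does not affect the update time. A query returns an ordinary coreset and also a **core database**, that is, reweighted subsets of the current tables whose join is a coreset. For $k$-means and $k$-median, the core database has $\tilde O(s^2k^2d/\epsilon^2)$ rows per table, independently of $N$.

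**Two issues stand in the way.** First, a summary should be passed up the tree only when it has changed noticeably for some model. This is easy to test for a count, but no efficient way to compare two $k$-means coresets is known [13]. Second, lazily propagated summaries are stale, and may contain tuples that have been deleted.

Our structure is a **lazy aggregation tree**. Next to each summary it keeps a second summary of the *changes*, in which insertions and deletions both count positively. Sensitivity scores can certify that one nonnegative weighted set is negligible against another, so we never have to test two coresets for closeness. A potential argument then charges the work to the true variation of the data. At query time, the stale summaries are used only to choose sampling probabilities for the current rows.

### 1.2 Other Related Works

Abo Khamis et al. [14] evaluate a join over compressed one-dimensional multisets under union and Minkowski sum. We use the same operations in $\mathbb R^d$, together with merge-and-reduce trees as in [4]. Nikolic and Olteanu [15] maintain regression statistics over joins exactly, which is subject to the lower bound above. Wang et al. [16] bound the cost of query maintenance by a parameter of the update sequence, and our volatility plays a similar role.

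Smooth adaptive adversaries come from online learning [17], and smoothed dynamic graph algorithms are studied in [18]. The online sensitivity bounds that we need are of a known type [19, 20, 21], and we include proofs. Sampling each table independently does not give a good sample of the join [22]. We instead sample each table conditionally on the previous ones.

## 2 Preliminaries

The tables $T_1,\dots,T_s$ have attribute sets $D_1,\dots,D_s$, with $d$ attributes in total. All values are integers of magnitude at most $2^B$. The database starts empty and receives $U\ge2$ updates, each of which inserts or deletes one row. We assume that $U$ is known, and we let $N\le U$ bound the number of rows present at any time. A reinserted row counts as a new row.

The join is **acyclic** if the tables can be arranged in a rooted *join tree* in which the tables containing any given attribute are connected. It is **hierarchical** if, for any two attributes, the sets of tables containing them are nested or disjoint. We fix a join tree and let $s_i$ be the number of tables in the subtree of $T_i$.

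**Weighted sets.** A weighted set is a finitely supported function $A:\mathbb R^d\to\mathbb R_{\ge0}$. The operations $+$, $|\cdot|$ and the order $\le$ are pointwise. The product $A*A'$ is the Minkowski sum with multiplied weights, and $\prod$ denotes an iterated product. We write $f(A)=\sum_xA(x)f(x)$.

**Groups.** Assign each attribute to one table containing it. For a row $t$, let $x_t\in\mathbb Z^d$ hold the values of $t$ on the attributes assigned to its table, and zeros elsewhere. Attributes that should not enter the loss can also be set to zero.

A *group* of $T_i$ consists of the rows with a given value on the attributes shared with the parent table. The root table has a single group. A row $t$ belongs to one group $g(t)$, and it *points to* one (possibly empty) group in each child table. These groups form the set $\mathrm{ch}(t)$. Define

$$P_t=\{x_t\}*\prod_{h\in \mathrm{ch}(t)}P_h,\qquad P_g=\sum_{t\in g}P_t. \tag{1}$$

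So $P_g$ is the multiset of partial join tuples below $g$. It has at most $U^s$ elements, and it equals $P$ for the root group. All our weighted sets are supported on the set $\mathcal X$ of vectors in which every coordinate is zero or an allowed value of its attribute.

**Losses.** Let $\mathcal F$ be a family of nonnegative functions on $\mathbb R^d$. Write $A\preceq A'$ if $f(A)\le f(A')$ for all $f\in\mathcal F$, and $A\approx_\eta A'$ if $e^{-\eta}A'\preceq A\preceq e^\eta A'$. With the convention $0/0=0$, define the *share* and the *sensitivity* by

$$\mathrm{sh}(A,A')=\sup_{f\in\mathcal F}\frac{f(A)}{f(A')},\qquad \sigma(x,A)=\mathrm{sh}(\{x\},A).$$

**Assumption 1.** The family $\mathcal F$ contains the constant $1$ and is closed under positive scaling and under translations $f\mapsto f(\cdot+y)$. There are numbers $\mathfrak S,\Lambda,\gamma,\mathtt{dim}\ge1$ such that the following hold on $\mathcal X$.

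- (a) $\sum_xA(x)\sigma(x,A)\le\mathfrak S$ for every weighted set $A$.
- (b) $\sum_{j\le n}\sigma(x_j,\{x_1,\dots,x_j\})\le\Lambda$ for every sequence of $n\le U^s$ points, where prefixes are multisets.
- (c) Given $A$ and $\xi$, we can compute numbers $\tau(x,A)\in[\sigma(x,A),\gamma\sigma(x,A)]$ for all $x$ in the support of $A$, with probability $1-\xi$ and in time polynomial in the input size and $\log(1/\xi)$.
- (d) $\mathcal F$ has pseudo-dimension at most $\mathtt{dim}$.

**Remark 1.** From now on, "poly" is a polynomial in $s,d,B,\log U$ and these four numbers. Appendix D shows that the four numbers are polynomial in $s,d,k,B,\log U$ for all our applications. No bound on the doubling dimension is needed.

Since $f(A*C)=\sum_yC(y)\,f(\cdot+y)(A)$, the relation $A\preceq A'$ implies $A*C\preceq A'*C$. Thus errors in $\approx$ add up under products and do not grow under sums.

The share is subadditive in its first argument and nonincreasing in its second. This gives the following claim.

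**Claim 1.** For weighted sets $A_1,\dots,A_l$, we have $\sum_j\mathrm{sh}(A_j,A_1+\dots+A_l)\le\mathfrak S$. If they are multisets of total size at most $U^s$, then also $\sum_j\mathrm{sh}(A_j,A_1+\dots+A_j)\le\Lambda$.

**Definition 1 (Coreset and core database).** A weighted subset $\tilde P$ of $P$ is an *$\epsilon$-coreset* if $f(\tilde P)\in(1\pm\epsilon)f(P)$ for all $f\in\mathcal F$. Weighted subsets of the tables form an *$\epsilon$-core database* if their join is an $\epsilon$-coreset, where the weight of a tuple is the product of the weights of its rows.

**Definition 2 (Smooth deletions).** Let $\phi\ge1$. An update sequence is *$\phi$-smooth* if it is generated as follows. At each step, an adversary who knows the entire past either inserts a row of its choice or asks for a deletion. The deleted row is drawn from a distribution of its choice that gives each of the $N'$ current rows probability at most $\phi/N'$.

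Thus $\phi=1$ means uniformly random deletions, and $\phi=N$ imposes no restriction.

Our only sampling tool is the following lemma. It samples whole parts of a set while seeing only rough summaries of them. The proof is in Appendix A.

**Lemma 1.** Let $W=\sum_\nu A_\nu$ and $\eta,\xi\in(0,1/2)$. Suppose we are given explicit weighted sets $\tilde A_\nu\approx_{\ln2}A_\nu$. Then we can compute coefficients $c_\nu\ge0$, of which at most

$$m(\eta,\xi)=O\!\Big(\frac{\gamma\mathfrak S}{\eta^2}\Big(\mathtt{dim}\cdot\log\frac{\gamma\mathfrak S}{\eta}+\log\frac1\xi\Big)\Big)$$

are nonzero, such that $\sum_\nu c_\nu A_\nu\approx_\eta W$ with probability $1-\xi$. The time is polynomial in the input size and $m(\eta,\xi)$.

When the parts are the single points of an explicit set $W$, we call this operation $\mathrm{Reduce}_\eta(W)$.

## 3 Dynamic Coreset via Lazy Aggregation Tree

Section 3.1 maintains constant-factor summaries at a cost governed by one parameter of the update sequence. Section 3.2 bounds that parameter. Section 3.3 turns the summaries into coresets of any accuracy.

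### 3.1 Summary Maintenance

**Our high-level idea.** We first describe an ideal process on exact multisets, which the implementation will replace by small summaries. Each group $g$ has a *published* set $R_g$ and a set $E_g$ of *pending changes*, both initially zero. The rows that point to $g$ see only $R_g$. In analogy with (1), put

$$R_t=\{x_t\}*\prod_{h\in\mathrm{ch}(t)}R_h,\qquad \hat R_g=\sum_{t\in g}R_t.$$

The set $E_g$ will dominate the difference between $\hat R_g$ and $R_g$. As long as it is negligible against $R_g$, we do not notify the rows that point to $g$.

Let $\delta=1/(8s)$ and $\Gamma=8\gamma\mathfrak S$. We use any test with the following behavior:

$$\mathrm{Test}(g)\text{ fires if }E_g\not\preceq\delta R_g,\quad\text{and does not fire if }E_g\preceq(\delta/\Gamma)R_g. \tag{2}$$

> **Algorithm 1: Lazy Aggregation Tree**
>
> **Input:** the insertion or deletion of a row $t$ of $T_i$.
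>
> 1. Add or remove $t$. In both cases, add the *message* $R_t$ to $E_{g(t)}$.
> 2. Visit the tables from $T_i$ up to the root. In each table, run $\mathrm{Test}(g)$ once for every group $g$ that received a message during this update. If it fires, *publish* $g$:
>    - (a) For every row $t'$ that points to $g$, add to $E_{g(t')}$ the message $\{x_{t'}\}*E_g*\prod_{h\in\mathrm{ch}(t')\setminus\{g\}}R_h$.
>    - (b) Set $R_g\leftarrow\hat R_g$ and $E_g\leftarrow0$.

We measure the cost by a quantity that depends only on the true data. Let $P_g^u$ be $P_g$ after update $u$, and let $\Delta_g^u$ be the multiset of tuples that it gains or loses in that update. Put

$$v_g^u=\mathrm{sh}\big(\Delta_g^u,\ \max(P_g^{u-1},P_g^u)\big)\in[0,1].$$

**Definition 3 (Volatility).** For a row $t$, let $J_t$ be the set of updates after its insertion and before its deletion, if any. The *volatility* of the sequence is

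$$V=\sum_t\ \sum_{h\in\mathrm{ch}(t)}\ \sum_{u\in J_t}v_h^u.$$

In the implementation, the rows of each group sit at the leaves of a *row tree*. This is a binary trie of depth $L=\lceil2\log_2U\rceil$ indexed by serial numbers. For a node $\nu$, let $P_\nu$ be the sum of $P_t$ over the rows below $\nu$.

**Theorem 1.** Under Assumption 1, Algorithm 1 can be implemented so that the following holds with probability at least $1-1/U$, even against an adaptive adversary.

1. The total time is $(U+V)\cdot\mathrm{poly}$.
2. After every update, every node $\nu$ of a row tree of $T_i$ stores a set $\tilde R_\nu\approx_{0.4s_i/s}P_\nu$ of size poly.

The total time never exceeds $U^2\cdot\mathrm{poly}$.

The proof rests on two lemmas about the ideal process. They use the set-valued potential

$$Z_g=E_g+\sum_{t\in g}Z_t,\qquad Z_t=\{x_t\}*\prod_{h\in\mathrm{ch}(t)}Z_h.$$

An *elementary step* is either Step 1 or one publication.

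**Lemma 2.** After every elementary step, $|\hat R_g-R_g|\le E_g$ and $R_g\le Z_g$. After every update, each group $g$ of $T_i$ satisfies

$$(1-\delta)^{s_i}R_g\preceq P_g\preceq(1+\delta)^{s_i}R_g,\qquad Z_g\preceq(1+2\delta)^{s_i}R_g.$$

*Proof.* Step 1 changes $\hat R_{g(t)}$ by $\pm R_t$ and adds $R_t$ to $E_{g(t)}$. A publication of $g$ makes $R_g=\hat R_g$, and it changes $R_g$ by at most the old $E_g$ pointwise. Hence it changes each $R_{t'}$ by at most the message of $t'$. So $|\hat R_g-R_g|\le E_g$ is invariant. By induction from the leaves, $R_g\le E_g+\hat R_g\le Z_g$.

Every group is tested after the last message it receives. So after each update $E_g\preceq\delta R_g$, and therefore $(1-\delta)R_g\preceq\hat R_g\preceq(1+\delta)R_g$. The child subtrees contain $s_i-1$ tables in total. By induction,

$$(1-\delta)^{s_i-1}\hat R_g\preceq P_g\preceq(1+\delta)^{s_i-1}\hat R_g,\qquad Z_g\preceq\delta R_g+(1+2\delta)^{s_i-1}\hat R_g,$$

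and the stated bounds follow. $\square$

Put $\kappa=(1+2\delta)/(1-\delta)$, so that $\kappa^s\le\frac87e^{1/4}<\frac32$. After every update we then have

$$Z_g\preceq\kappa^{s_i}P_g\qquad\text{and}\qquad P_g\preceq\tfrac32R_g. \tag{3}$$

A change may stay pending for a long time, and may be multiplied by sets that did not exist when it happened. The key lemma shows that publications can nevertheless be charged to the true variation.

**Lemma 3.** Let $K=9\Gamma\mathfrak S/\delta$. During any interval $J$ of updates, a group $g$ is published at most $(K+1)\big(1+2\sum_{u\in J}v_g^u\big)$ times.

*Proof.* We first track $Z_g$ through the elementary steps.

- *Deleting a row $t$* changes $Z_{g(t)}$ by $R_t-Z_t\le0$. So no potential increases.
- *Publishing a group $h$* decreases $Z_h$ by exactly $E_h$. For each row $t'$ pointing to $h$, the set $Z_{t'}$ drops by $\{x_{t'}\}*E_h*\prod_{h'\ne h}Z_{h'}$. Since $R_{h'}\le Z_{h'}$, this is at least the message added to $E_{g(t')}$. Again no potential increases.
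- *Inserting a row $t$* of $T_i$ increases $Z_{g(t)}$ by $R_t+Z_t\le2Z_t\preceq2\kappa^{s_i}P_t$. This increase propagates upward by the same linear recursion as $\Delta^u$, with the potentials $Z_h$ of the side branches in place of their sets $P_h$. These branches are disjoint and satisfy (3). So the increase of $Z_g$ is $\preceq2\kappa^s\Delta_g^u\preceq3\Delta_g^u$.

Now consider updates $a+1,\dots,b$ with $\sum_uv_g^u\le1/2$. Let $Q$ be $P_g^a$ plus all the tuples gained in these updates. Let $E^{(1)},\dots,E^{(l)}$ be the values of $E_g$ at the publications of $g$ in this period. Since $Z_g$ stays nonnegative, the three cases and (3) give

$$E^{(1)}+\dots+E^{(l)}\preceq3Q. \tag{4}$$

For every $u\in[a,b]$ we have $P_g^u\le Q$. Hence

$$Q-P_g^u\le\sum_{a<u'\le b}\Delta_g^{u'}\preceq\sum_{a<u'\le b}v_g^{u'}Q\preceq\tfrac12Q,$$

and so $Q\preceq2P_g^u$.

Suppose the $j$-th publication occurs in update $u$. At the time of its test, $R_g$ still has the value it had after update $u-1$. By (2), (3) and (4), some $f\in\mathcal F$ satisfies

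$$f(E^{(j)})>\frac\delta\Gamma f(R_g)\ge\frac{2\delta}{3\Gamma}f(P_g^{u-1})\ge\frac{\delta}{3\Gamma}f(Q)\ge\frac{\delta}{9\Gamma}f\big(E^{(1)}+\dots+E^{(l)}\big).$$

So each $E^{(j)}$ has share more than $\delta/(9\Gamma)$ in the sum. Claim 1 gives $l\le K$.

Finally, scan $J$ and close a block as soon as its sum of $v_g^u$ exceeds $1/2$. This gives at most $1+2\sum_{u\in J}v_g^u$ blocks. Each block has at most $K$ publications before its last update, and at most one in that update. $\square$

Apply Lemma 3 to each interval $J_t$ and each $h\in\mathrm{ch}(t)$. It follows that the number of messages is at most

$$U+(K+1)(sU+2V). \tag{5}$$

Appendix B completes the proof of Theorem 1 by handling each message and each test in time poly.

### 3.2 Bounding the Volatility

**Theorem 2.** Suppose Assumption 1 holds.

1. If the sequence consists of $r$ runs, each made of insertions only or of deletions only, then $V\le rsN\Lambda$.
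2. If the sequence is $\phi$-smooth, then $\mathbb E[V]=O(\phi s^2(\Lambda+\mathfrak S)U)$.
3. If the join is hierarchical, any sequence can be simulated by $O(sU)$ updates to an equivalent acyclic join of at most $3s$ tables, with $V=O(s^2U)$.

Theorems 1 and 2 together give the three upper bounds in Section 1.1.

*Proof.* **(1)** Within a run, each $P_g$ grows monotonically, either forward or backward in time. By Claim 1, its values $v_g^u$ sum to at most $\Lambda$. At most $N$ rows exist during the run, and each points to at most $s$ groups.

**(2)** We divide time into epochs. Suppose an epoch starts with $N_0$ rows. If $N_0\le8\phi s$, it consists of one update, which contributes $O(\phi s^2)$ to $V$.

Otherwise its length is $\ell=\lceil N_0/(8\phi s)\rceil\le N_0/(4\phi s)$. At least $3N_0/4$ rows are present throughout. So each deletion picks a given row with probability at most $p=4\phi/(3N_0)$, and $s\ell p\le1/3$.

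Condition on the history up to any time $a$ in the epoch, and fix a group $g$. We bound the expected sum of $v_g^u$ over the rest of the epoch.

*Deletions.* For each table in the subtree, the tuples of $P_g$ are partitioned according to their row in that table. By Claim 1, the shares of these parts sum to at most $s\mathfrak S$ over all the tables. A deletion therefore has expected $v_g^u$ at most $ps\mathfrak S$. The total over the epoch is at most $\mathfrak S/3$.

*Insertions.* For an insertion $u$ with $v_g^u>0$, choose $f_u\in\mathcal F$ with $f_u(\Delta_g^u)/f_u(P_g^u)\ge v_g^u/2$. This choice depends only on the history up to $u$. Let $\bar\Delta^u$ consist of the tuples of $\Delta_g^u$ whose rows all survive to the end of the epoch.

Given the history up to $u$, each tuple survives with probability at least $1-s\ell p\ge2/3$. Thus $f_u(\bar\Delta^u)/f_u(P_g^u)$ has conditional expectation at least $v_g^u/3$.

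On the other hand, the sets $A^u=\sum_{a<u'\le u}\bar\Delta^{u'}$, with the sum taken over insertions, are increasing and satisfy $A^u\le P_g^u$. By Claim 1, in every outcome

$$\sum_u\frac{f_u(\bar\Delta^u)}{f_u(P_g^u)}\le\sum_u\mathrm{sh}(\bar\Delta^u,A^u)\le\Lambda.$$

So the insertions contribute at most $3\Lambda$ in expectation.

Apply this to every pointer of the at most $2N_0$ rows that exist during the epoch. For each row, take $a$ to be the start of the epoch or the time of its insertion, whichever is later. The expected contribution of the epoch is at most $2N_0s(3\Lambda+\mathfrak S)\le16\phi s^2(3\Lambda+\mathfrak S)\ell$. The epoch lengths sum to at most $2U$, even if the last epoch is counted in full.

**(3)** Let $I_a$ be the set of tables containing attribute $a$. The distinct sets $I_a$ form a laminar family with fewer than $2s$ members. For each member $I$, create an auxiliary table on the attributes $\{b:I_b\supseteq I\}$. Its parent is the table of the next larger member or, if there is none, an auxiliary root with no attributes. Place $T_i$ below the smallest member that contains it. This is a join tree in which every child has all the attributes of its parent.

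When a row is inserted, insert its missing projections into its ancestors, with $x_t=0$. Never delete these auxiliary rows. The join is unchanged, and at most one row points to any group. Hence an update changes $P_g$ for at most one group per table, and contributes at most $3s$ to $V$. $\square$

### 3.3 The Staleness Issue

The stored summaries are accurate only up to a constant factor. They may also contain deleted tuples, or combinations of rows that never existed at the same time. So we do not output them.

**High-level idea.** Fix the row weights in all tables but one. The weighted join is then linear in the row weights of the remaining table. Lemma 1 can sparsify these weights to any accuracy from constant-factor summaries.

We process the tables from the root downward. Since we cannot afford to read a whole table, we descend its row trees one level at a time and sparsify after each level, much as a particle filter resamples. The details are in Appendix C.

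**Theorem 3.** Suppose the summaries of Theorem 1 are correct, and let $\epsilon,\xi\in(0,1/2)$. In time $\mathrm{poly}\cdot(\epsilon^{-1}\log(1/\xi))^{O(1)}$ and with probability $1-\xi$, we can compute

1. an $\epsilon$-core database of the current tables with $m\big(\frac{\epsilon}{8s},\frac{\xi}{4s}\big)$ rows per table, and
2. an explicit $\epsilon$-coreset of the current join.

**Remark 2.** The explicit coreset can be passed to any static construction for weighted inputs, so its final size matches the best bound available for materialized data. In the hierarchical construction, the weight of an auxiliary row can be multiplied into the matching rows of one original table below it. The core database then uses only the original tables.

## 4 A Matching Lower Bound

We use the following consequence of the OMv conjecture [5]. An $r\times r$ Boolean matrix $M$ is given, and then $r$ pairs $(\mathbf u,\mathbf v)$ of Boolean vectors arrive one at a time. For no $c>0$ can an algorithm decide whether $\mathbf u^\top M\mathbf v>0$ for each pair before seeing the next, in total time $O(r^{3-c})$ and with error probability at most $1/3$.

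A coreset is empty exactly when the join is empty, so it suffices to prove hardness of emptiness queries. Our reduction is a blocked and smoothed version of the one in [6].

**Theorem 4.** Fix a non-hierarchical join and constants $\alpha\in(0,1/2]$ and $c>0$. Consider $\phi$-smooth sequences with at most $N$ rows at any time, where $\phi=N^\alpha$. Under the OMv conjecture, no data structure has expected amortized update time $O(\phi^{1-c})$ and answers emptiness queries in time $O(N^{1-c})$, with all answers correct with probability $0.9$.

*Proof.* There are attributes $a,b$ such that some table contains both, some table contains $a$ but not $b$, and some table contains $b$ but not $a$. We set all other attributes to zero.

We may assume that $r$ is a power of two. Put $N=3sr^2$, and let $h$ be the largest power of two with $h\le\min(r,\phi/3)$. Then $h=\Theta(\phi)$.

Cut $M$ into $h\times h$ blocks. Give each block its own $h$ left vertices and $h$ right vertices, with an edge for each entry $1$. Insert all edges into every table containing both $a$ and $b$. Insert the zero row into every table containing neither.

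For a pair $(\mathbf u,\mathbf v)$, insert all copies of the left vertices selected by $\mathbf u$ into the tables containing $a$ but not $b$. Do the symmetric thing for $\mathbf v$. This adds at most $q=sr^2/h$ temporary rows. The join is now nonempty exactly when $\mathbf u^\top M\mathbf v>0$, so one query answers the pair.

It remains to remove the temporary rows smoothly. Complete them to a pool of exactly $q$ rows, using dummy rows whose $a$-values lie on no edge. Repeat $\lceil3q\ln N\rceil$ times: delete a uniformly random row of the pool, and replace it by a fresh dummy. With probability $1-O(1/N)$, this removes all temporary rows in all $r$ rounds. We abort otherwise.

Dummies are reused from round to round, so there are never more than $q$ of them. The database thus has at most $(s-2)r^2+2q\le N$ rows. Each deletion probability is at most $1/q=3h/N\le\phi/N$, so the sequence is $\phi$-smooth.

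There are $O(r^2+rq\log r)=O(r^3\phi^{-1}\log r)$ updates and $r$ queries. The expected total time is $O(r^{3-2\alpha c}\log r+r^{3-2c})$. Stopping at ten times this bound contradicts the conjecture. $\square$

**Remark 3.** Approximation is needed even without deletions. The join of $T_1(a,a')$, $T_2(a,b)$, $T_3(b,b')$ has size $\mathbf x^\top M\mathbf y$, where $T_2$ encodes $M$ and $\mathbf x,\mathbf y$ are the degree vectors of $T_1,T_3$. With $O(r)$ insertions, add $\mathbf u$ to $\mathbf x$, then $\mathbf v$ to $\mathbf y$, then $\mathbf u$ to $\mathbf x$ again. The first and third increments of the size differ by $\mathbf u^\top M\mathbf v$. So, under OMv, the exact size cannot be maintained in amortized time $O(N^{1/2-c})$.

## 5 Conclusion

Coresets with relative error can be maintained over every acyclic join, and they can be returned as small databases with the original schema. For a fixed acyclic join, and under OMv, the cost of $\phi$-smooth deletions is now determined up to $N^{o(1)}$ factors for $\phi\le\sqrt N$. It is polylogarithmic if the join is hierarchical, and linear in $\phi$ otherwise.

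Our results are theoretical, and the polynomial factors are large and have not been optimized. It also remains open to find the right bound for $\phi>\sqrt N$, and to decide whether the number of rows per table in a core database must grow with $s$.

## A The Proof of Lemma 1

We use two results from [23].

- **(H1)** A class of $[0,M]$-valued functions with pseudo-dimension $\mathtt{dim}$ has a $\beta$-cover of size $(2M/\beta)^{O(\mathtt{dim})}$ in $L_1(\pi)$, for every probability measure $\pi$ and every $\beta\in(0,M]$.
- **(H2)** There is an absolute constant $c>0$ with the following property. Suppose a class of $[0,M]$-valued functions of mean $1$ has a $c\eta$-cover of size $\mathcal N$ in $L_1(\pi)$ for every $\pi$. Then $O(M\eta^{-2}\log(\mathcal N/\xi))$ independent samples put all the empirical means in $[e^{-\eta},e^\eta]$ with probability $1-\xi$.

Discard the zero parts. Put $\tilde W=\sum_\nu\tilde A_\nu$ and $r_\nu=\sum_x\tilde A_\nu(x)\tau(x,\tilde W)$. Then

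$$\mathrm{sh}(A_\nu,W)\le4\,\mathrm{sh}(\tilde A_\nu,\tilde W)\le4r_\nu,\qquad\sum_\nu r_\nu\le\gamma\mathfrak S.$$

Draw $m$ independent indices with probabilities $q_\nu$ proportional to $r_\nu$. Let $c_\nu$ be the number of draws of $\nu$ divided by $mq_\nu$.

Functions with $f(W)=0$ are preserved exactly. For the others, define

$$G_f(\nu)=\frac{f(A_\nu)}{q_\nu f(W)}.$$

This function has mean $1$ and takes values in $[0,M]$, where $M=4\gamma\mathfrak S$. Its empirical mean is $f(\sum_\nu c_\nu A_\nu)/f(W)$. By (H2), it remains to bound the covering numbers of the class $\{G_f\}$.

Let $S_\nu=\sum_xA_\nu(x)\sigma(x,A_\nu)\le\mathfrak S$. Define the distribution $\pi_\nu(x)=A_\nu(x)\sigma(x,A_\nu)/S_\nu$. Then $G_f(\nu)=\mathbb E_{x\sim\pi_\nu}H_f(\nu,x)$, where

$$H_f(\nu,x)=\frac{S_\nu}{q_\nu\,\sigma(x,A_\nu)}\cdot\frac{f(x)}{f(W)}\le S_\nu G_f(\nu)\le\mathfrak SM.$$

Each $H_f$ is one fixed positive function times a member of $\mathcal F$. So the class $\{H_f\}$ has pseudo-dimension at most $\mathtt{dim}$.

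Take any distribution $\pi$ on the indices, and draw $x$ from $\pi_\nu$ given $\nu\sim\pi$. Then $\mathbb E|G_f-G_{f'}|\le\mathbb E|H_f-H_{f'}|$. By (H1), the class $\{G_f\}$ has a $c\eta$-cover of size $(\gamma\mathfrak S/\eta)^{O(\mathtt{dim})}$. Now (H2) gives the lemma, after we split the failure probability between the computation of $\tau$ and the sampling. $\square$

## B The Proof of Theorem 1

Let $\eta=1/(4s(L+1))$. We compute every product one factor at a time, and apply $\mathrm{Reduce}_\eta$ after each factor. We store the following sets.

- The leaf of row $t$ holds the reduced product of $\{x_t\}$ and the sets $\tilde R_h$ for $h\in\mathrm{ch}(t)$. An inner node of a row tree holds the reduced sum of its children.
- $\tilde R_g$ is a copy of the root of the row tree of $g$, taken at the last publication of $g$.
- The messages that $g$ has received since then are computed from the stored sets and kept in a second trie of the same kind. Its root is $\tilde E_g$.

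Each row causes at most one message per update, so there are at most $U^2$ messages and depth $L$ suffices. Whenever a row causes a message, we also refresh its leaf and the path above it. Search trees give access to the groups and to the rows that point to them.

**Accuracy.** Let $e_i$ bound the error, in the sense of $\approx$, of the sets stored for $T_i$ against their ideal counterparts. Then

$$e_i\le\sum_{j\text{ child of }i}(e_j+\eta)+L\eta.$$

By induction, $e_i+\eta\le s_i(L+1)\eta=s_i/(4s)$. Since $\ln\frac1{1-\delta}\le\frac1{7s}$, Lemma 2 gives $R_t\approx_{s_i/(7s)}P_t$ after each update. As $\frac14+\frac17<0.4$, the claimed accuracy follows.

**The test.** We let $\mathrm{Test}(g)$ fire exactly when

$$\sum_x\tilde E_g(x)\,\tau(x,\tilde E_g+\tilde R_g)>\delta/4.$$

If it does not fire, then $\tilde E_g\preceq\frac\delta4(\tilde E_g+\tilde R_g)$, so $\tilde E_g\preceq\frac\delta2\tilde R_g$. Since $e^{2e_i}<2$, this gives $E_g\preceq\delta R_g$.

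Conversely, suppose $E_g\preceq(\delta/\Gamma)R_g$. Then $\tilde E_g\preceq(2\delta/\Gamma)(\tilde E_g+\tilde R_g)$, and hence $\sigma(x,\tilde E_g+\tilde R_g)\le(2\delta/\Gamma)\sigma(x,\tilde E_g)$ on the support of $\tilde E_g$. The sum is at most $2\delta\gamma\mathfrak S/\Gamma=\delta/4$, so the test does not fire. This proves (2).

**Time and failure probability.** A message causes $O(s+L)$ calls to Reduce and at most one test, all on sets of size poly. The time bounds follow from (5) and from the bound of $U^2$ messages. We count arithmetic operations. Rounding weights to $O(\log(1/\eta))$ significant bits within each call keeps their lengths polynomial.

Every call uses fresh randomness, so its guarantee holds conditionally on the whole past, including the choices of the adversary. We give each of the $O(U^2(s+L))$ calls failure probability $1/(CU^3(s+L))$ for a large constant $C$. A union bound completes the proof. $\square$

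## C The Proof of Theorem 3

We use the following subroutine. Consider an acyclic instance in which each row carries an explicit weighted set in place of $\{x_t\}$. Evaluate (1) from the leaves upward, and apply $\mathrm{Reduce}_\eta$ after each product with a child and after each group sum. This takes time polynomial in the size of the instance and in $m(\eta,\xi)$. It returns a weighted subset of the join with error at most $2s\eta$. We call it $\mathrm{Evaluate}_\eta$.

**First pass.** We keep a weight on every row, implicitly $1$ at the start. Let $W$ be the resulting weighted join, so that initially $W=P$. We process the tables with parents before children.

For the current table $T_i$, we keep a weighted list of row-tree nodes. A row has the weight of the listed node above it, or zero if there is none. The list starts with the roots of the groups pointed to by the surviving rows of the parent table, each with weight $1$. For the root table, it starts with the root of its single group. This initialization does not change $W$.

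We then repeat the following round $L$ times, after which the listed nodes are single rows.

1. Replace every listed node by its children, with the same weight. This does not change $W$.
2. Write $W=\sum_\nu A_\nu$, where $A_\nu$ consists of the tuples whose row in $T_i$ lies below the listed node $\nu$. Compute $\tilde A_\nu\approx_{\ln2}A_\nu$ for each $\nu$.
3. Apply Lemma 1 with accuracy $\epsilon/(8sL)$, and multiply the weight of $\nu$ by $c_\nu$. Drop the nodes of weight zero. The new weighted join is exactly $\sum_\nu c_\nu A_\nu$.

For Step 2, observe that $A_\nu$ is the join of a small instance with three kinds of rows:

- the surviving rows of the finished tables, with their weights;
- one row standing for $\nu$, which carries $P_\nu$ times the weight of $\nu$;
- for every other unfinished table whose parent is finished, one row for each group $g$ pointed to by a surviving row, which carries $P_g$.

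Replace $P_\nu$ and the sets $P_g$ by the summaries in the row trees. They belong to disjoint subtrees of the join tree, so Theorem 1 bounds the resulting error by $0.4$. Running $\mathrm{Evaluate}_{1/(8s)}$ adds $0.25$. The total is less than $\ln2$, as required.

The first pass has $sL$ rounds, so it ends with $W\approx_{\epsilon/8}P$. All its lists have the size given by Lemma 1, up to a factor of two.

**Second pass.** The database is now small and explicit. For each table in turn, split $W$ according to the row used in that table, and summarize the parts by $\mathrm{Evaluate}_{1/(8s)}$. Apply Lemma 1 with accuracy $\epsilon/(8s)$ and failure probability $\xi/(4s)$. This leaves the stated number of rows per table, with $W\approx_{\epsilon/4}P$. Only current rows have been used.

Finally, $\mathrm{Evaluate}_{\epsilon/(8s)}$ turns this database into an explicit weighted subset $\tilde P\approx_{\epsilon/2}P$, which is an $\epsilon$-coreset. We divide the remaining failure probability among the polynomially many other calls. $\square$

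## D Assumption 1 for The Applications

Fix an integer constant $z\ge1$, and note that $\log n\le s\log U$. Each family below is understood to include the positive constants and all positive multiples of its members. All three families are closed under translations.

**$k$-Clustering.** Take the functions $f_C(x)=\mathrm{dist}(x,C)^z$ with $1\le|C|\le k$. The case $z=1$ is $k$-median, and $z=2$ is $k$-means.

*(d)* For $r\ge0$, the condition $cf_C(x)>r$ is an intersection of $k$ halfspaces in the coordinates $(x,\|x\|^2,r^{2/z})$. So $\mathtt{dim}=O(kd\log2k)$.

*(a) and (b).* Let $A_j=\{x_1,\dots,x_j\}$, and let $\mathrm{OPT}_j$ be its optimal cost. This cost is nondecreasing in $j$. It is either zero or lies in $[2^{-z},n(2^{B+1}\sqrt d)^z]$. Split the sequence into $O(B+\log(nd))$ phases in which the cost is zero or varies by a factor of at most two.

Consider a phase ending at index $b$, and let $c(x)$ be the center of $x$ in an optimal solution for $A_b$. For $j$ in the phase, let $n_j$ count the indices $l\le j$ with $c(x_l)=c(x_j)$. Averaging the triangle inequality over these indices gives

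$$f_C(x_j)\le3^{z-1}\Big(\|x_j-c(x_j)\|^z+\frac{\mathrm{OPT}_b+f_C(A_j)}{n_j}\Big).$$

Since $f_C(A_j)\ge\mathrm{OPT}_b/2$, we obtain

$$\sigma(x_j,A_j)\le3^{z-1}\Big(\frac{2\|x_j-c(x_j)\|^z}{\mathrm{OPT}_b}+\frac3{n_j}\Big).$$

The sum over a phase is $O(k\log 2n)$. Hence $\Lambda=O(k\log(2n)(B+\log(2nd)))$. For a single weighted set, the same inequality holds with $n_j$ replaced by the weight of the whole cluster. This gives the known bound $\mathfrak S=O(k)$ [1].

*(c)* Let $\mathrm{OPT}$ be the optimal cost of $A$, and let $w_x(r)$ be the weight of $A$ within distance $r$ of $x$. Put

$$\psi(x)=\sup_{r>0}\frac{r^z}{\mathrm{OPT}+r^zw_x(r)}.$$

If $\mathrm{dist}(x,C)=2r$, then $f_C(A)\ge\max(\mathrm{OPT},r^zw_x(r))$. So $\sigma(x,A)\le2^{z+1}\psi(x)$, where the constant functions are covered by letting $r\to\infty$.

For the converse, take an optimal solution. Move every center that is closer than $r/2$ to $x$ to a point at distance exactly $r/2$ from $x$. Consider a point served by a moved center. If it is farther than $r$ from $x$, its distance at most triples. Otherwise its new distance is at most $3r/2$. So the new cost is at most $3^z(\mathrm{OPT}+r^zw_x(r))$, and $\sigma(x,A)\ge6^{-z}\psi(x)$.

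The ratio defining $\psi$ is nondecreasing between consecutive distances from $x$, so its supremum is found by sorting these distances. Seeding with probabilities proportional to weight times the $z$-th power of the distance has expected cost $O(\log2k)\cdot\mathrm{OPT}$ [24]. The best of $O(\log(1/\xi))$ runs therefore estimates $\mathrm{OPT}$ well enough to give $\gamma=O(\log2k)$.

With these values, Theorem 3 gives $\tilde O(s^2k^2d/\epsilon^2)$ rows per table.

**$\ell_z$ Regression.** Take the functions $|u(x)|^z$ with $u$ affine, where the response is one of the coordinates of $x$.

*(d)* For $r\ge0$, the condition $|u(x)|^z>r$ is a union of two halfspaces in $(x,r^{1/z})$. So $\mathtt{dim}=O(d)$.

*(c)* We have $1/\sigma(x,A)=\min\{\sum_yA(y)|u(y)|^z:u(x)=1\}$. This is an explicit $\ell_z$ regression problem, so we can take $\gamma=2$.

*(a)* Norm the affine functions on the support of $A$ by $(\sum_yA(y)|u(y)|^z)^{1/z}$. Let $u_1,\dots,u_l$ be an Auerbach basis, where $l\le d+1$. A function of norm one has coefficients of magnitude at most one in this basis. Hence $\sigma(x,A)\le l^{z-1}\sum_i|u_i(x)|^z$, and $\mathfrak S\le(d+1)^z$.

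*(b)* First let $z=2$. We follow [19]. Put $\bar x=(x,1)$ and $G_j=\sum_{l\le j}\bar x_l\bar x_l^\top$, so that the $j$-th sensitivity is $\sigma_j=\bar x_j^\top G_j^+\bar x_j\le1$. The rank increases at most $d+1$ times. At every other step, the pseudo-determinants satisfy $\mathrm{pdet}\,G_{j-1}=(1-\sigma_j)\,\mathrm{pdet}\,G_j$. They are positive integers bounded by $(n(d+1)4^B)^{d+1}$. Telescoping their logarithms within each rank gives a bound $\Lambda_2=O(d^2(B+\log(2nd)))$.

For general $z$, we follow [20]. Put each $x_j$ into the first *layer* in which, after it joins, its sensitivity for $z=2$ is at least $1/2$. Each layer then has at most $2\Lambda_2$ points. If a layer rejects $x_j$, then for every $u$ it contains an earlier point $y$ with $|u(y)|\ge|u(x_j)|/\sqrt{2\Lambda_2}$. So a point placed in layer $i$ has sensitivity at most $(2\Lambda_2)^{z/2}/i$ in its prefix. Thus $\Lambda\le(2\Lambda_2)^{1+z/2}(1+\ln n)$.

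**Logistic Regression and SVM.** Let $\ell(u)$ be $\ln(1+e^{-u})$ or $\max(0,1-u)$. Let the coordinate $y\in\{\pm1\}$ hold the label, so that $y\in\{-1,0,1\}$ on $\mathcal X$. As in [27], we compare these losses with $\ell_1$ regression. Take the functions

$$\mathbf 1[y=c]\cdot|u(x)|\qquad\text{and}\qquad\mathbf 1[y=c]\cdot\big(1+|u(x)|+\ell(u(x))\big),$$

where $c$ is real and $u$ is affine.

Since $0\le\ell(u)\le1+|u|$, the sensitivity of a point is within a factor of two of its $\ell_1$ sensitivity among the points with the same $y$. So (a), (b) and (c) follow from the regression case, up to constant factors.

For (d), membership in a subgraph can be decided with $O(d)$ parameters and $O(d)$ arithmetic operations, comparisons and exponentials. Such a class has VC dimension polynomial in $d$ [25, Theorem 8.14].

Now fix a model $\theta$ and put $u_p=y_p\langle\theta,p\rangle$. Writing $\ell=(1+|u|+\ell)-|u|-1$ on each class shows that an $\epsilon$-coreset changes $\sum_p\ell(u_p)$ by at most $3\epsilon\sum_p(1+|u_p|)$.

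Suppose the current join is *$\mu$-complex* [26], which means that $\sum_p\max(u_p,0)\le\mu\sum_p\max(-u_p,0)$ for all $\theta$. Then $\sum_p|u_p|\le(1+\mu)\sum_p\ell(u_p)$. We also have $1\le2|u|+3\ell(u)$ for every real $u$. So the relative error is at most $9(\mu+2)\epsilon$. A query with accuracy $\epsilon/(9(\mu+2))$ therefore gives relative error $\epsilon$, and the update time does not depend on $\mu$.
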